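# Phase retrieval of randomly perturbed objects from a single smooth-edged mask with large shift length

Claude

*Autonomous unpublished manuscript*

***Abstract*—With shift length $p>1$, Block Phase Retrieval needs on the order of $p$ masks, while a ptychographic scan uses one. We give polynomial-time recovery from one mask of length $\delta$. The mask is sampled from a fixed profile that is smooth near its two ends and vanishes there to at most finite order. The object is any bounded vector of length $d$ plus a Gaussian perturbation of inverse polynomial size. For large $\delta$ and $d$ polynomial in $\delta$, shifts $2\le p\le\delta^{1-\nu}$ are admissible, for any fixed $\nu>0$. If the profile is a sum of exponentials near its ends, as for the rectangular, exponential, Hann, Hamming and Blackman masks, then $p$ may be a small constant multiple of $\delta$, and $O(d)$ measurements suffice. In both cases, with high probability, noise is amplified at most polynomially.**

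## I. Introduction

### A. Phase retrieval with a single mask

A ptychographic scan moves a mask $w\in\mathbb C^\delta$ across an object $x\in\mathbb C^d$ in steps of $p$ pixels. It records $y=\mathcal A_w(x)+\eta$, where $\eta$ is noise and

$$\mathcal A_w(x)_{\ell,j}=\Big|\sum_{n=0}^{\delta-1}w_n\,x_{\ell p+n}\,e^{-2\pi ijn/K}\Big|^2,\qquad \ell\in[d/p]_0,\ j\in[K]_0. \tag{I.1}$$

Here $[n]_0=\{0,\dots,n-1\}$ and $x$ is extended periodically. Throughout, $p\ge2$ divides $d$, $2\delta\le d$, and $2\delta-1\le K\le d$. The error of an estimate is $\operatorname{err}(\hat x)=\min_\vartheta\|x-e^{i\vartheta}\hat x\|_2$.

For unit shifts, Block Phase Retrieval (BPR) [2], [3] finds a band of $xx^*$ by linear inversion. Melnyk, Filbir and Krahmer [1] and Preskitt and Saab [4] extended it to $p>1$. The band then has $p(2\delta-p)$ real unknowns per scan position, but one mask supplies only $2\delta-1$ independent equations. Accordingly, [1] uses $p$ exponential masks, and poses the treatment of the actual experimental mask as a goal.

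For one mask and $p>1$, generic objects are known to be determined by the data [6], [7]. The efficient algorithms with guarantees need more. The recursion of [5] and the semidefinite program of [6] assume that on the order of $p$ samples are known, and their guarantees concern noiseless data. The method of [8] requires a bandlimited object or mask, and [9] gives approximate reconstruction for the untruncated Gaussian window.

We prove stable polynomial-time recovery for a broad class of prescribed masks, without known samples or band limitation. To our knowledge, no published result does this for these masks at large shifts.

### B. Masks and objects

Fix a bounded profile $\phi:[0,1]\to\mathbb C$ and set

$$w_n=\phi\big((n+\tau)/\delta_\tau\big),\qquad \delta_\tau=\delta-1+2\tau,\qquad \tau\in\{0,\tfrac12,1\},$$

where $\tau=0$ is allowed only if $\phi(0)\phi(1)\neq0$.

- The profile has *smooth edges* if it is $C^\infty$ near $0$ and near $1$, and neither Taylor series vanishes identically. Examples are truncated Gaussians, truncated Airy patterns, and the Kaiser and Bartlett windows.
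- It has *exponential edges* if, in addition, it agrees near each endpoint with a finite linear combination of functions $e^{\omega t}$, $\omega\in\mathbb C$. Examples are the rectangular, exponential, sine, Hann, Hamming, Blackman and Tukey windows.

Away from the endpoints, only boundedness is assumed.

Unlike for $p=1$, one cannot hope to recover all non-vanishing objects. If $w$ is real and symmetric and $x$ has period $p$, then $x$ and $(\overline{x_{\delta-1-n}})_n$ have the same measurements. We therefore use the smoothed model [10]

$$x=x^\circ+\rho g,\qquad \|x^\circ\|_\infty\le1,\quad 0<\rho\le1. \tag{I.2}$$

Here $x^\circ\in\mathbb C^d$ is otherwise arbitrary, $\operatorname{Re}g$ is a standard Gaussian vector, and $\operatorname{Im}g$ is either zero or an independent copy of it.

### C. Recovery algorithm

A difference operator in the scan position will cancel everything except the contributions of the two mask edges. What remains is a blind multichannel deconvolution problem, which can be solved linearly. Linear methods for such problems go back to [12], [13], and a related idea appears in vectorial phase retrieval [14]. Differential operators applied to an autocorrelation are used to isolate sharp features in holography [11].

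An *edge model* of width $N$ has two ingredients. The first is a space $\mathcal E$ of sequences on $\mathbb Z$, of dimension $R$ and invariant under shifts and reflection, with elements $U,V$ such that

$$U(n)=\overline{w_n},\qquad V(n)=w_{\delta-1-n},\qquad n\in[N]_0 .$$

Let $\mathcal E_p=\{j\mapsto Q(jp):Q\in\mathcal E\}$. The second ingredient is a vector $\gamma=(\gamma_0,\dots,\gamma_J)$ with $\gamma_0=|\gamma_J|=1$ and

$$\sum_{j=0}^J\gamma_j\,c(j)c'(j)=0\quad\text{for all }c,c'\in\mathcal E_p. \tag{I.3}$$

We also fix a multiple $D\ge(J+1)p$ of $p$ with $4D<N\le\delta/2$.

Put $\xi_a=\overline{x_a}$ and $\zeta_b=x_{\delta-1-b}$. The variables $\xi_a$, $0\le a<N$, and $\zeta_b$, $-D\le b<N$, belong to distinct pixels. An inverse Fourier transform of (I.1) gives the autocorrelation of the masked object. Its value at lag $\delta-1-k$, $k\in[N]_0$, is

$$r_\ell(k)=\sum_{a+b=k}\xi_a\zeta_b\,U(a-\ell p)V(b+\ell p)\,1_{a\ge\ell p}\,1_{b\ge-\ell p}.$$

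Define linear functionals on $\mathcal E_p$ by

$$\alpha_\ell(a)[c]=\sum_j\gamma_j1_{a\ge(\ell+j)p}\,U(a-(\ell+j)p)\,c(\ell+j),$$
$$\beta_\ell(b)[c]=\sum_j\gamma_j1_{b\ge-(\ell+j)p}\,V(b+(\ell+j)p)\,c(\ell+j).$$

By (I.3), $\alpha_\ell$ is supported in $[\ell p,(\ell+J)p)$ and $\beta_\ell$ in $[-(\ell+J)p,-\ell p)$. At the ends of these intervals, for $n\in[p]_0$,

$$\begin{aligned}
\alpha_\ell(\ell p+n)[c]&=U(n)\,c(\ell),\\
\alpha_\ell((\ell+J)p-1-n)[c]&=-\gamma_JU(-1-n)\,c(\ell+J),\\
\beta_\ell(-(\ell+J)p+n)[c]&=\gamma_JV(n)\,c(\ell+J),\\
\beta_\ell(-\ell p-1-n)[c]&=-V(-1-n)\,c(\ell).
\end{aligned}\tag{I.4}$$

Since $k\ge0$, the two indicators in $r_\ell(k)$ cannot both vanish. Their product is therefore their sum minus one. Thus, by (I.3), $Y_\ell:=\sum_j\gamma_jr_{\ell+j}$ satisfies

$$Y_\ell(k)=\sum_{a+b=k}\xi_a\zeta_b\Big(\alpha_\ell(a)[V(b+\cdot\,p)]+\beta_\ell(b)[U(a-\cdot\,p)]\Big).$$

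For a filter $f$ supported on $\mathcal K=[2D,N-2D)$ and $|s|\le2D$, define $c_s,c_s'\in\mathcal E_p$ by

$$c_s(j)=\sum_kf_k\zeta_{k+s}V(k+s+jp),\qquad c'_s(j)=\sum_kf_k\xi_{k+s}U(k+s-jp).$$

Let $c^*(j)=V(jp)$. For $u=(u_m)_{m\in[D]_0}$, extended by zero, consider the residual

$$\begin{aligned}
e_\ell(m)&:=\sum_kf_kY_\ell(k+m)-u_m\alpha_\ell(m)[c^*]\\
&=\sum_a\xi_a\alpha_\ell(a)[c_{m-a}]+\sum_b\zeta_b\beta_\ell(b)[c'_{m-b}]-u_m\alpha_\ell(m)[c^*],
\end{aligned}\tag{I.5}$$

where $0\le\ell\le D/p-J$ and $|m|\le D$. We call $\ell$ the *row*.

The first expression is linear in $(f,u)$, and its coefficients are known from the data. The second shows that $e=0$ if $u=\xi$ and $f$ is an *equalizer*, meaning that $c_0=c^*$ while all other $c_s$ and all $c'_s$ vanish. This suggests the following method.

**Algorithm 1. Phase Retrieval from the Edges of a Single Mask**

*Input:* data $y$, the mask and an edge model, $D$, and a bound $\varepsilon\ge\|\eta\|_\infty$.
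*Output:* an estimate $\hat x\in\mathbb C^d$.

1. Compute from $y$ the noisy versions $\tilde Y_\ell$ of $Y_\ell$.
2. For each $\ell_0\in[d/p]_0$, let $\tilde e$ be the first expression in (I.5) with $\tilde Y_{\ell_0+\ell}$ in place of $Y_\ell$. Find a minimizer $(f,u^{\ell_0})$ of $\|\tilde e\|_2^2+\varepsilon^2\|f\|_2^2$ subject to $u_0=1$.
3. Set $v_0=1$ and $v_{\ell p+a}=v_{\ell p}\overline{u^\ell_a}$ for $1\le a\le p$, $\ell p+a<d$.
4. Return $\hat x=\big(\sum y_{\ell,j}\big)_+^{1/2}\,v/\|v\|_w$, where $\|v\|_w^2=\sum\mathcal A_w(v)_{\ell,j}$.

Step 2 is a linear least squares problem, so the number of arithmetic operations is polynomial in $d$.

## II. Results

### A. General recovery guarantee

We use two conditions, depending on a number $\Gamma$. The first provides an equalizer, and the second excludes false solutions.

**(E)** For all $Q_s,Q'_s\in\mathcal E$, $|s|\le2D$, we have $|Q_0(0)|\le\Gamma\|z\|_2$, where

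$$z(k)=\sum_s\big(Q_s(k+s)\zeta_{k+s}+Q'_s(k+s)\xi_{k+s}\big),\qquad k\in\mathcal K. \tag{II.1}$$

**(U)** For all $f,u$ there is $c\in\mathcal E_p$ such that

$$\big|u_a\alpha_\ell(a)[c^*]-\xi_a\alpha_\ell(a)[c]\big|\le\Gamma\|e\|_2,\qquad \ell\in\{0,1\},\ 0\le a\le p.$$

**Theorem II.1.** *Let $w$ have an edge model. Suppose that $d$, $\|x\|_\infty$, $\|w\|_\infty$ and $\|\gamma\|_1$ are at most $\Gamma$, and that $|w_0|,\dots,|w_p|$, $|w_{\delta-1}|$ and all $|x_n|$ are at least $1/\Gamma$. Suppose that (E) and (U) hold for every shift of $x$ by a multiple of $p$. If $\|\eta\|_\infty\le\varepsilon\le1$, then Algorithm 1 satisfies $\operatorname{err}(\hat x)\le\Gamma^C\varepsilon$, with an absolute constant $C$.*

The main results verify these conditions for the two classes of masks.

### B. Masks with smooth edges

**Theorem II.2.** *Let $\phi$ have smooth edges, and let $0<\nu<1$ and $\kappa>1$. There is $C=C(\phi,\nu,\kappa)$ with the following property. Suppose that*

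$$\delta\ge C,\qquad p\le\delta^{1-\nu},\qquad d\le\delta^\kappa,\qquad \rho\ge\delta^{-\kappa},$$

*and draw $x$ from (I.2). With probability at least $1-\delta^{-\kappa}$, simultaneously for all $0<\varepsilon\le1/2$ and all noise with $\|\eta\|_\infty\le\varepsilon$, the iteration (III.2) below produces an estimate with*

$$\operatorname{err}(\hat x)\le\delta^C\varepsilon$$

*after $\lceil\log_2(1/\varepsilon)\rceil$ calls of Algorithm 1.*

Noiseless data thus give recovery to any accuracy. For $p\asymp\delta^{1-\nu}$ and $K=2\delta-1$, the number of measurements is $O(d\delta^\nu)$. The linear step of BPR needs at least $d\delta$.

### C. Masks with exponential edges

**Theorem II.3.** *Let $\phi$ have exponential edges. There is $C=C(\phi)$ such that, whenever $p\le\delta/C$, the edge model and $D$ can be chosen, depending only on the mask and $p$, with the following properties.*

1. *Let $0<\theta\le1$ and draw $x$ from (I.2). With probability at least $1-\theta$, simultaneously for all $\|\eta\|_\infty\le\varepsilon\le1$, Algorithm 1 satisfies*
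$$\operatorname{err}(\hat x)\le\Big(\frac d{\rho\theta}\Big)^C\varepsilon.$$
2. *With noiseless data and $\varepsilon=0$, it recovers almost every $x\in\mathbb C^d$, and almost every $x\in\mathbb R^d$, exactly up to a global phase.*
3. *Apart from one Fourier transform per scan position, it uses at most $Cdp^2$ operations.*

For $p\asymp\delta$ and $K=2\delta-1$ there are $O(d)$ measurements. This count and the range of $p$ are both optimal up to constants, since there are $d$ unknowns and $p>\delta$ leaves pixels unobserved.

**Corollary II.4.** *Consider $x\in\mathbb C^{d\times d}$ as in (I.2) with complex $g$, the separable mask $w\otimes w$, a square scan grid of step $p$, and $K\times K$ frequencies. Under the respective hypotheses of Theorems II.2 and II.3, their error bounds and probabilities are attained, with larger $C$, by polynomial-time algorithms that are given the parameters in those bounds.*

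## III. Proofs

### A. Theorem II.1

Here $O(\varepsilon)$ denotes a quantity bounded by $\Gamma^C\varepsilon$. In step 2 it suffices to treat $\ell_0=0$.

By (E), the functional $z\mapsto Q_0(0)$ is well defined on the space of sequences (II.1) and has norm at most $\Gamma$. Represent it as $\sum_kf_kz(k)$ with $\|f\|_2\le\Gamma$. Taking a single nonzero $Q_s=V(\cdot+jp)$ or $Q'_s=U(\cdot-jp)$ shows that $f$ is an equalizer.

Hence $(f/\xi_0,\xi/\xi_0)$ is feasible and has $e=0$. Since $|\tilde Y_\ell-Y_\ell|\le\Gamma\varepsilon$, the square root of its objective value is $O(\varepsilon)$. If $\varepsilon>0$, every minimizer therefore has $\|f\|_2\le\Gamma^C$ and $\|\tilde e\|_2=O(\varepsilon)$, so $\|e\|_2=O(\varepsilon)$. If $\varepsilon=0$, every minimizer has $e=0$.

Apply (U) to a minimizer. We have $\alpha_0(a)[c]=U(a)c(0)$ for $a\in[p]_0$, and $(\alpha_0(p)-\gamma_1\alpha_1(p))[c]=U(p)c(0)$. Consequently,

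$$u_aV(0)-\xi_ac(0)=O(\varepsilon),\qquad 0\le a\le p.$$

As $u_0=1$, this gives $u_a=(\xi_a/\xi_0)(1+O(\varepsilon))$.

Step 3 multiplies at most $d$ such factors. If $\varepsilon\le\Gamma^{-C'}$ for a large absolute $C'$, then $v_n=(x_n/x_0)(1+O(\varepsilon))$. Moreover, $\Gamma^{-1}\|\cdot\|_2\le\|\cdot\|_w\le\Gamma^C\|\cdot\|_2$ and $\sum y_{\ell,j}=\|x\|_w^2+O(\varepsilon)$. The claim follows in this case. For $\varepsilon>\Gamma^{-C'}$ it follows from $\|x\|_2,\|\hat x\|_2\le\Gamma^C$. ∎

### B. Conventions for the main proofs

For Theorem II.2 set $\Lambda=\delta$ and $\theta=\delta^{-\kappa}$. For Theorem II.3 set $\Lambda=d/(\rho\theta)$. We write $a\lesssim b$ if $a\le\Lambda^Cb$, where $C$ depends only on $\phi$ and, for Theorem II.2, on $\nu$ and $\kappa$.

By Gaussian tail and density bounds, with probability at least $1-\theta/2$ we have $\|g\|_\infty\lesssim1$ and $1\lesssim|x_n|\lesssim1$ for all $n$. Upper bounds on quantities depending on $x$ are understood on this event. In the other probability estimates we condition on $\operatorname{Im}g$ and use only the real Gaussians, with arbitrary means. By a union bound over shifts, it suffices to prove (E) and (U) with $\Gamma\lesssim1$ for $x$ itself, each with failure probability at most $\theta/(4d)$.

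In both proofs, $U$ and $V$ come from expansions of $\phi$ at its endpoints, and $N/\delta$ is small. If $\phi$ vanishes to order $q$ at $0$, then $|U(n)|$ is comparable to $|(n+\tau)/\delta_\tau|^q$, and similarly for $V$. Hence

$$1\lesssim|U(n)|,|V(n)|\lesssim1\qquad(|n|\le N), \tag{III.1}$$

except that $U(-1)$ or $V(-1)$ may be exactly zero. Since $p\ge2$, the first and last nonzero values of $\alpha_\ell$ and $\beta_\ell$ are always among those listed in (I.4).

### C. Theorem II.2

Let $R$ be a constant, chosen at the end, that exceeds both orders of vanishing. Let $\mathcal E$ be the polynomials of degree less than $R$, and take $J=2R-1$ and $\gamma_j=(-1)^j\binom Jj$. Set

$$L=\lfloor\delta^{\nu/5}\rfloor,\qquad T=\lceil11/\nu\rceil,\qquad D=7^TLJp,\qquad N=18TLD .$$

Then $N\le\delta^{1-\nu/2}$ for large $\delta$. Define $w'$ by replacing $\phi$, on the first and last $N$ samples, by its endpoint Taylor polynomials of degree less than $R$. This mask has an edge model, and $\|w-w'\|_\infty\le C_R\delta^{-R\nu/2}$.

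We verify (E) and (U) for $w'$. It is essential that **the exponents hidden in $\lesssim$ do not depend on $R$**. Factors $C_R$, which may also depend on $\phi$ and $\nu$, are absorbed by taking $\delta$ large. A probability is called *negligible* if it decays faster than every power of $\delta$.

We use two inequalities from [15, Theorems 4.1.1 and 5.1.1].

- A $d_1\times d_2$ matrix Gaussian series $Z$ satisfies $\mathbb P(\|Z\|\ge r)\le(d_1+d_2)e^{-r^2/2\sigma^2}$ whenever $\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|\le\sigma^2$.
- If $X$ is a sum of independent positive semidefinite $d_1\times d_1$ matrices of norm at most $r$, and $\mu=\lambda_{\min}(\mathbb EX)$, then $\mathbb P(\lambda_{\min}(X)\le\mu/2)\le d_1e^{-\mu/8r}$.

*1) Dimension reduction.* Let $I,\mathcal M$ be integer intervals with $1\le|I|\le|\mathcal M|\le\delta$. Let $v=(v_s)_{s\in\mathcal M-I}$ be a family of polynomials of degree less than $R$, with the Euclidean norm of the coefficients. Put

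$$(Gv)_{b,m}=\sum_{n\in I}\omega_{b,n}\,g_{b,n}\,v_{m-n}(t_{b,n}),\qquad b\in[L]_0,\ m\in\mathcal M.$$

Here the $g_{b,n}$ are independent standard Gaussians and $|\omega_{b,n}|=1$. For each $n$, the points $t_{b,n}\in[-1,1]$ form an arithmetic progression in $b$ of step at least $7^{-T}/L$.

**Lemma III.1.** *Let $\mathcal W$ be a fixed subspace of the target space. Except with negligible probability, there is a subspace $\mathcal V'$ with $\dim\mathcal V'\le L^{-1/2}\dim\mathcal W$ such that*

$$\operatorname{dist}(v,\mathcal V')\le\operatorname{dist}(Gv,\mathcal W)\quad\text{for all }v.$$

*Proof.* Let $n_s=\#\{n\in I:n+s\in\mathcal M\}\ge1$. Each progression contains $\lfloor L/R\rfloor$ disjoint sets of $R$ points at mutual distances at least $1/C_R$. Lagrange interpolation on these sets gives

$$\|v\|_*^2:=\mathbb E\|Gv\|^2=\sum_s\ \sum_{n\in I,\,n+s\in\mathcal M}\ \sum_b|v_s(t_{b,n})|^2\ge\frac L{C_R}\sum_sn_s\|v_s\|^2 .$$

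Equip the domain with $\|\cdot\|_*$. Then $\mathbb EG^*G$ is the identity, and different indices $s$ are orthogonal.

The blocks $G_b$ are independent, and $\|\mathbb EG_b^*G_b\|\le C_R/L$. The matrix $\mathbb EG_bG_b^*$ is diagonal, with entries at most $(C_R/L)\sum_{n\in I}1/n_{m-n}$. The sequence $n_s$ rises in unit steps to $|I|$, stays there, and falls in unit steps. So this last sum is $O(\log\delta)$, and we may take $\sigma^2=C_R\log\delta/L$.

It follows that $\|G_b\|\le L^{-1/4}$ except with negligible probability. Truncating to this event changes $\mathbb EG_b^*G_b$ negligibly. The second inequality, applied to the truncated matrices, gives $\|Gv\|\ge\|v\|_*/2$ for all $v$, except with negligible probability.

Let $\Pi$ be the orthogonal projection onto $\mathcal W$. As $\mathbb EGG^*$ is block diagonal, $\mathbb E\|\Pi G\|_F^2\le\sigma^2\dim\mathcal W$. Any centered Gaussian vector satisfies $\mathbb P(\|Z\|^2>r\,\mathbb E\|Z\|^2)\le2e^{-r/4}$. Hence, except with negligible probability,

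$$\|\Pi G\|_F^2\le\tfrac1{16}L^{-1/2}\dim\mathcal W .$$

Thus $\Pi G$ has at most $L^{-1/2}\dim\mathcal W$ singular values above $1/4$, and $(1-\Pi)G$ has at most that many below $1/4$. Let $\mathcal V'$ be spanned by the right singular vectors for the latter. Since $\|v\|\le\|v\|_*/4$ for large $\delta$, the claim follows. ∎

We apply the lemma through the following *reduction step*. Suppose that a vector $\mathbf v$ of unknowns always satisfies $\operatorname{dist}(\mathbf v,\mathcal V)\lesssim r$, where $r$ is the norm of its residual. Suppose that some coordinates of the residual form the vector $M\mathbf v+\rho'Gv$, where $v$ is a subvector of $\mathbf v$, $\|M\|\lesssim1$, $\rho'\gtrsim1$, and $G$ is independent of $(M,\mathcal V)$. With $\mathcal W=M\mathcal V$ we get $\operatorname{dist}(Gv,\mathcal W)\lesssim r$. Except with negligible probability, therefore,

$$\operatorname{dist}(v,\mathcal V')\lesssim r,\qquad \dim\mathcal V'\le L^{-1/2}\dim\mathcal V.$$

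We perform $T$ stages of at most three steps each, starting from the whole space, whose dimension is at most $\delta$. Because $\delta(3L^{-1/2})^T<1$ for large $\delta$, the final subspace is zero. The total loss is polynomial, with an exponent independent of $R$.

*2) Condition (E).* The unknowns are all $Q_s,Q'_s$, viewed as polynomials in $n/N$, and the residual is $z$. Divide $[0,N)$ into $2T$ zones, each made of $L$ cells of length $9D$. Each stage uses two new zones.

In each cell of the first zone, select the Gaussians in $\zeta_n$ for the middle $D$ indices $n$. Select also the outputs $z(k)$ for which $k$ is within $2D$ of all these indices. These $k$ lie in $\mathcal K$, and the outputs involve only indices from the same cell. The selected Gaussians contribute $\rho\sum_ng_nQ_{n-k}(n)$. This is $\rho Gv$ with $v_s=Q_{-s}$, $|s|\le2D$, and progression step $1/(2TL)$. The remaining terms define $M$.

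The second zone is treated in the same way with $\xi$ and $Q'$. The direct sum of the two resulting subspaces is the subspace for the next stage. It depends only on zones already used, which gives the required independence. After $T$ stages, all coefficients, and in particular $Q_0(0)$, are $\lesssim\|z\|_2$ in modulus.

*3) Condition (U).* View $c_s(j),c'_s(j)$ as polynomials in $jp/D$, and put $D_i=7^{-i}D$. At stage $i$ the unknowns are

$$\mathbf v^{(i)}=\big((c_s)_{0<|s|\le2D_i},\ (c'_s)_{|s|\le2D_i}\big),$$

and the residual is $e$. To pass to stage $i+1$, put $E=D_{i+1}$. Use three batches of $L$ rows, with $\ell p=2E+bE/L$, $3E+bE/L$ and $4E+bE/L$, respectively, for $b\in[L]_0$. Since $E/L\ge Jp$, different rows involve disjoint pixels in the second line of (I.5). This also holds across stages.

For each row we select pixels, and an interval of equations $m$, as follows.

- In the first batch, select $\xi_a$ for $a\in[\ell p,(\ell+1)p)$. Choose the equations so that $m-a$ ranges over $[-2E,-1]$.
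- In the second, select $\xi_a$ for those $a\in[(\ell+J-1)p,(\ell+J)p)$ with $\alpha_\ell(a)\ne0$. Let $m-a$ range over $[1,2E]$.
- In the third, select $\zeta_b$ for the first $p$ indices $b$ of the support of $\beta_\ell$. Let $m-b$ range over $[-2E,2E]$. Then $m<0$.

In all three cases $\alpha_\ell(m)=0$, so neither $u$ nor $c_0$ occurs. Also $|m|\le7E\le D$, and every index $s$ that occurs has $|s|\le12E\le2D_i$. The selected equations therefore involve only $\mathbf v^{(i)}$.

By (I.4), each selected pixel multiplies an evaluation at $\ell$ or $\ell+J$, with a weight $\omega$ satisfying $|\omega|\gtrsim1$. Let $\omega_0$ be the smallest of these moduli. On an enlarged probability space, write the Gaussian of the pixel as

$$\frac{\omega_0}{|\omega|}\,g'+\Big(1-\frac{\omega_0^2}{|\omega|^2}\Big)^{1/2}g'',$$

with independent standard Gaussians $g',g''$. These are all at most $\delta$ in modulus, except with negligible probability. The variables $g'$ contribute $\rho\omega_0Gv$, with progression step $E/(LD)\ge7^{-T}/L$. Everything else goes into $M$.

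The three subvectors together form $\mathbf v^{(i+1)}$, so three reduction steps complete the stage. We conclude that $\|\mathbf v^{(T)}\|\lesssim\|e\|_2$. For $\ell\in\{0,1\}$ and $0\le m\le p$, equation (I.5) involves only $|s|\le(J+2)p\le2D_T$. Hence (U) holds with $c=c_0$.

*4) Removing the Taylor error.* Let $\mathcal R(y',\varepsilon')$ be the output of Algorithm 1 for $w'$. By Theorem II.1, with probability at least $1-\delta^{-\kappa}$, its error is at most $\delta^{C_0}\varepsilon'$ whenever $\|y'-\mathcal A_{w'}(x)\|_\infty\le\varepsilon'\le1$. Here $C_0$ does not depend on $R$, and we may assume $\|x\|_2\le\delta^{C_0}$.

Put $\mathcal B=\mathcal A_w-\mathcal A_{w'}$. Starting from $x^{(0)}=0$ and $\varepsilon_0=1$, iterate

$$\varepsilon_{i+1}=\varepsilon+\varepsilon_i/2,\qquad x^{(i+1)}=\mathcal R\big(y-\mathcal B(x^{(i)}),\,\varepsilon_{i+1}\big). \tag{III.2}$$

We show by induction that $\operatorname{err}(x^{(i)})\le\delta^{C_0}\varepsilon_i$. The entries of $\mathcal B$ are Hermitian forms with coefficients $O(\|w-w'\|_\infty)$, and $\varepsilon_i\le1$. So the induction hypothesis gives

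$$\|\mathcal B(x)-\mathcal B(x^{(i)})\|_\infty\le\delta^{C_1}\|w-w'\|_\infty\,\varepsilon_i,$$

with $C_1$ independent of $R$. Now fix $R>2C_1/\nu$. For large $\delta$ the right side is at most $\varepsilon_i/2$. The input in (III.2) is then within $\varepsilon_{i+1}$ of $\mathcal A_{w'}(x)$, which completes the induction. Finally, $\varepsilon_i\le2\varepsilon+2^{-i}$. ∎

### D. Theorem II.3

Let $\Sigma$ consist of the numbers $e^{\pm\omega/\delta_\tau}$ and $e^{\pm\bar\omega/\delta_\tau}$, where $\omega$ runs over the exponents at both ends of $\phi$. Let $\mathcal E=\operatorname{span}\{n\mapsto\lambda^n:\lambda\in\Sigma\}$, and define $\gamma$ by

$$\sum_j\gamma_jt^j=\prod_\sigma(1-\sigma^{-p}t),$$

where $\sigma$ runs over the distinct products of two elements of $\Sigma$. Then (I.3) holds, and $|\gamma_J|=1$ because $\Sigma=\Sigma^{-1}$. Both $R=|\Sigma|$ and $J\le R^2$ are bounded in terms of $\phi$. Set

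$$P=6RJp,\qquad D=(2R+1)P,\qquad N=(8Rq_0+5)D,$$

with an integer $q_0=q_0(R)$ chosen below.

If $p/\delta$ is small enough, this is an edge model for $w$ itself, and (III.1) holds. Moreover, $1/2\le|\lambda^n|\le2$ and $|\lambda^n-\lambda'^n|\gtrsim1$ for $1\le n\le N$ and distinct $\lambda,\lambda'\in\Sigma$. Thus every Vandermonde matrix $(\lambda^{n_0+rn})_{r\in[R]_0,\lambda\in\Sigma}$ with $n\ge1$ and exponents in $[0,N]$ has determinant of modulus $\gtrsim1$ and inverse of norm $\lesssim1$.

Step 2 of the algorithm has $O(p)$ equations and unknowns, which proves part 3. Part 2 follows from part 1 by taking $x^\circ=0$, $\rho=1$ and $\theta\to0$. It remains to prove (E) and (U). Only boundedly many rows are now available, so Lemma III.1 cannot be used.

*1) Condition (E).* Write $Q_s(n)=\sum_\lambda\pi_{\lambda,s}\lambda^n$ and $\pi_\lambda(t)=\sum_s\pi_{\lambda,s}t^s$, and do the same for $Q'_s$. This gives a vector $\boldsymbol\pi$ of $2R$ Laurent polynomials. Denote the sequence (II.1) by $z_{\boldsymbol\pi}$. Multiplying $\boldsymbol\pi$ by $t$ shifts this sequence.

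Normalize $\boldsymbol\pi$ so that the largest modulus of a component on the unit circle is $1$, attained at $t_0$. It suffices to prove $\|z_{\boldsymbol\pi}\|_2\ge e^{-\mu}$, where $\mu=\lceil C_2\log\Lambda\rceil$ and $C_2\ge2$ is a large constant. Put $\bar\mu=\min(\mu,D)$.

*Localization.* If $\mu\le D$, let $q=\lfloor D/\mu\rfloor$ and $\psi(t)=\big(q^{-1}\sum_{j\in[q]_0}(t/t_0)^j\big)^\mu$. Otherwise let $\psi=1$. Then $\deg\psi\le D$, its coefficients have $\ell^1$ norm $1$, and $\psi(t_0)=1$. On the unit circle, $|\psi(t)|\le e^{-\mu}$ if $|t-t_0|\ge4e\mu/D$.

Replace $\boldsymbol\pi$ by $\psi\boldsymbol\pi$ and restrict $z$ to $[3D,N-3D)$. This does not increase $\|z\|_2$. The new vector lies in the set $\mathcal P$ of normalized vectors with exponents in $[-3D,3D]$ whose components are at most $e^{-\mu}$ at all but $O(\bar\mu)$ consecutive $(6D+1)$-th roots of unity.

Discretize the values at the exceptional roots. This gives a net in $\mathcal P$ of size at most $e^{C_3\mu\bar\mu}$, with $C_3=C_3(R)$, which approximates every coefficient to within $2e^{-\mu}$.

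*One vector.* Fix $\boldsymbol\pi\in\mathcal P$. By symmetry, assume that the maximum is attained by a component $\pi_{\lambda_0}$ acting on $\zeta$.

We use the Remez inequality [16, Theorem 5.1.2]: a real trigonometric polynomial of degree $n$ that is bounded by $1$ outside a set of measure $s\le\pi/2$ is bounded by $e^{4ns}$ everywhere. Applied to $e^\mu|\pi_{\lambda_0}|^2$, it shows that $|\pi_{\lambda_0}|>e^{-\mu/2}$ on a set of measure at least $\bar\mu/(24D)$. By averaging, some rotation of the $D$-th roots of unity has at least $\bar\mu/160$ points in this set.

For $h\in\mathbb C^D$ put $h_\lambda(t)=\sum_{j\in[D]_0}\lambda^jh_jt^{-j}$. Consider those $h$ for which $h_{\lambda_0}$ vanishes at the other points of the rotated grid. They form a space of dimension at least $\bar\mu/160$. The product $\pi_{\lambda_0}h_{\lambda_0}$ has at most $7D$ consecutive coefficients, so Parseval's identity on the grid gives

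$$7\,\|\pi_{\lambda_0}h_{\lambda_0}\|_2^2\ge e^{-\mu}\|h_{\lambda_0}\|_2^2 .$$

Let $n_r=6D+8Dr$, $r\in[Rq_0]_0$. Adding $h$ to $\zeta$ on $[n_r,n_r+D)$ changes $z(n_r-j)$ by the coefficient of $t^j$ in $\sum_\lambda\lambda^{n_r}\pi_\lambda h_\lambda$. These changes have disjoint supports for different $r$, all inside $[3D,N-3D)$. If the same $h$ is added for $R$ consecutive values of $r$, the Vandermonde bound shows that the total change has norm $\gtrsim e^{-\mu/2}\|h\|_2$.

There are $q_0$ such groups. Hence the matrix $Z$ that maps the Gaussians to $z$ has at least $k=\lceil q_0\bar\mu/160\rceil$ singular values $\gtrsim e^{-\mu/2}$. The same holds for its restriction to real vectors, since $\operatorname{Re}(Z^*Z)\succeq Z^*Z/2$. Bounding the Gaussian density in these directions gives, for any mean,

$$\mathbb P(\|z_{\boldsymbol\pi}\|_2\le r)\le(\Lambda^Ce^{\mu/2}r)^k .$$

*Union bound.* Take $r=\Lambda^{C_4}e^{-\mu}$, where $C_4\ge1$ is chosen so that passing to the net changes $z$ by at most $r/2$. Neither $C$ nor $C_4$ depends on $C_2$. For large $C_2$, the last probability is at most $e^{-\mu k/4}$. With $q_0\ge640(C_3+1)$, its sum over the net is at most $e^{-\mu}\le\theta/(4d)$. Outside this event, $\|z_{\boldsymbol\pi}\|_2\ge r/2\ge e^{-\mu}$ on all of $\mathcal P$. This proves (E).

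*2) Condition (U).* Identify $\mathcal E_p$ with $\mathbb C^R$ through the basis $j\mapsto\lambda^{jp}$, so that functionals become row vectors. For $0\le\ell\le P/p-J$ put

$$A_\ell=\sum_a\xi_a\alpha_\ell(a)t^a,\qquad B_\ell=\sum_b\zeta_b\beta_\ell(b)t^b,\qquad h_\ell=\sum_au_a\alpha_\ell(a)[c^*]t^a.$$

Let $H_\ell=(A_\ell,B_\ell)$, and let $\mathbf c=\sum_s(c_s,c'_s)t^s$, regarded as a column. By (I.5), $e_\ell(m)$ is the coefficient of $t^m$ in $H_\ell\mathbf c-h_\ell$ for $|m|\le D$. Below, $O(e)$ denotes a function whose $L^2$ norm on the unit circle is $\lesssim\|e\|_2$.

Divide the rows $0,J,\dots,(6R-1)J$ into six consecutive groups of $R$. For $i=1,2,3$, stack groups $i$ and $i+3$, called *lower* and *upper*, into a square matrix $H^{(i)}$ and a vector $h^{(i)}$. Set

$$\Delta_i=\det H^{(i)},\qquad \mathbf n_i=\operatorname{adj}(H^{(i)})\,h^{(i)}.$$

*Eliminating $\mathbf c$.* We have the identity

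$$\Delta_ih_\ell-H_\ell\mathbf n_i=H_\ell\operatorname{adj}(H^{(i)})\big(H^{(i)}\mathbf c-h^{(i)}\big)-\Delta_i(H_\ell\mathbf c-h_\ell).$$

The multipliers on the right are determinants of $2R$ rows of the form $H_{\ell'}$, so their exponents lie in $[-RP,RP]$. The exponents on the left lie in $[-RP,(R+1)P]$. To compute these coefficients, only residual coefficients with $|m|\le(2R+1)P=D$ are needed. Therefore

$$\Delta_ih_\ell-H_\ell\mathbf n_i=O(e),\qquad \Delta_i\mathbf n_{i'}-\Delta_{i'}\mathbf n_i=O(e). \tag{III.3}$$

The second relation follows by stacking the first over the rows of $H^{(i')}$ and applying $\operatorname{adj}H^{(i')}$.

*Exponents.* The lower endpoints of the supports of $\alpha_\ell$ and $\beta_\ell$ differ by $(2\ell+J)p$. The upper endpoints differ by the same number up to $\pm1$. Both differences increase with $\ell$. They are less than $P$ for lower rows and greater than $P$ for upper rows.

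Each term of $\Delta_i$ assigns $R$ rows to the $A$-columns and the others to the $B$-columns. Its smallest possible exponent $s_i$ arises by assigning the lower rows to $A$. Its largest possible exponent $s'_i$ arises by assigning the upper rows to $A$.

Split $\mathbf n_i$ into its first and last $R$ entries, $\mathbf n_i^+$ and $\mathbf n_i^-$. The exponents of $h_\ell$ lie in the support of $\alpha_\ell$. By Cramer's rule, the entries of $\mathbf n_i^+$ are thus determinants with $R$ columns of type $A$, and those of $\mathbf n_i^-$ have $R+1$ such columns. Hence

$$\mathbf n_i^+\text{ has exponents in }[s_i,s_i'],\qquad \mathbf n_i^-\text{ has exponents in }(s_i+P,\,s_i'+P). \tag{III.4}$$

*Coprimality.* Consider the polynomials $F_i=t^{-s_i}\Delta_i$, and fix $|t|\le1$. In each lower row select the first pixel of $A_\ell$, and in each upper row the first pixel of $B_\ell$. Different rows involve disjoint pixels, so $F_i(t)$ is affine in each of the $2R$ selected Gaussians. By (I.4), the coefficient of their product is a product of two Vandermonde determinants and factors of modulus $\gtrsim1$. It does not depend on $t$.

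For a real standard Gaussian $g$ and complex $a,b$, we have $\mathbb E|ag+b|^{-3/4}\le C|a|^{-3/4}$. Applying this $2R$ times gives $\mathbb E|F_i(t)|^{-3/4}\lesssim1$. The three polynomials are independent, so

$$\mathbb P\big(\max_i|F_i(t)|\le2r\big)\lesssim r^{9/4}.$$

Since $|F_i'|\lesssim1$, a net of $\lesssim r^{-2}$ points shows that $\max_i|F_i|\ge r$ on the closed disc, except with probability $\lesssim r^{1/4}$. The same argument, with last pixels and the two groups exchanged, applies to $t^{s'_i}\Delta_i(1/t)$. Take $r=\Lambda^{-C}$ so that the total failure probability is at most $\theta/(4d)$.

We now use the $\bar\partial$ construction for the corona problem [17]. Put $\varphi_i=\overline{F_i}/\sum_j|F_j|^2$. Let $k_{ij}$ be the Cauchy transform over the disc of $\varphi_i\bar\partial\varphi_j$, so that $\bar\partial k_{ij}=\varphi_i\bar\partial\varphi_j$ and $|k_{ij}|\lesssim1$. The functions

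$$\chi_i=\varphi_i+\sum_j(k_{ij}-k_{ji})F_j$$

are holomorphic, satisfy $|\chi_i|\lesssim1$, and have $\sum_i\chi_it^{-s_i}\Delta_i=1$. In the same way we obtain functions $\chi'_i$ on the circle with only non-positive frequencies, $|\chi_i'|\lesssim1$, and $\sum_i\chi'_it^{-s'_i}\Delta_i=1$.

*Conclusion.* Set $\mathbf q=\sum_i\chi_it^{-s_i}\mathbf n_i$ and $\mathbf q'=\sum_i\chi'_it^{-s'_i}\mathbf n_i$. By (III.3),

$$h_\ell-H_\ell\mathbf q=O(e),\qquad \mathbf q-\mathbf q'=O(e).$$

By (III.4), the first half of $\mathbf q$ has frequencies $\ge0$, while that of $\mathbf q'$ has frequencies $\le0$. Hence the first half of $\mathbf q$ equals $c+O(e)$ for a constant $c\in\mathbb C^R$. The second halves have frequencies $>P$ and $<P$, respectively, so both are $O(e)$.

Thus $h_\ell=A_\ell c+O(e)$. Comparing coefficients for $\ell=0,1$ gives (U), and Theorem II.1 completes the proof. ∎

### E. Corollary II.4

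Fix a scan position $\ell$ and a frequency $j$ in the second coordinate. The corresponding data are the measurements (I.1) of the vector

$$X^{\ell,j}_n=\sum_kw_k\,x_{n,\ell p+k}\,e^{-2\pi ijk/K}.$$

After division by $\|w\|_1$, this vector has the form (I.2), with perturbation size between $\rho/\sqrt\delta$ and $\rho$. We recover each $X^{\ell,j}$ up to a phase, and so obtain all $|X_n^{\ell,j}|^2$. For fixed $n$, these are the measurements (I.1) of the line $x_{n,\cdot}$, which we recover up to a phase as well.

We then align the lines by comparing their values of $X^{0,0}_n$ with the recovered vector $X^{0,0}$. By the Gaussian density bound, $|X^{0,0}_n|\gtrsim1$ for all $n$ with the required probability. There are at most $2d^2$ one-dimensional problems, so a union bound changes only the exponents. Each step amplifies errors polynomially, provided $\varepsilon\le\Lambda^{-C}$ for a suitable $C$. For larger $\varepsilon$, return zero. ∎

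## IV. Conclusions and further steps

The equation count that prevents BPR from using one mask with $p>1$ does not prevent efficient recovery. For randomly perturbed objects, smooth edges of finite vanishing order allow shifts up to $\delta^{1-\nu}$ when $d$ is polynomial in $\delta$. Exponential edges allow shifts proportional to $\delta$.

Our constants and exponents are large, and the theorems do not reach the overlap ratios used in experiments. Reducing them, and testing the algorithm numerically, are natural next steps. Profiles that are rough or infinitely flat at an endpoint, and non-separable apertures in two dimensions, are not covered.
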